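# How Much Can Be Averaged? Sharp AUC Regret Exponents for Pairwise Learning with Moving Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Online pairwise learning compares each new example with the past. AlQuabeh, de Vazelhes and Gu (2024) proposed representing the past by a moving average and one random example. We ask how many examples can be averaged before the resulting loss becomes a worse surrogate for the AUC. For a class of losses including the logistic and exponential losses, the answer is three. If each example is compared with the mean of $k$ examples of the other class, excess risk $\epsilon$ implies AUC regret of order $\epsilon^{\min\{1/2,\,2/(k+1)\}}$, and this is tight. We determine the exponent for every finite mixture of such comparisons from a Newton polygon of the window lengths. Class means alone are inconsistent, whereas any positive weight on a single pair restores the square root. The same polygon gives the exact error rate of online gradient descent on separable data.

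## 1 Introduction

Pairwise learning covers problems whose loss depends on two examples, the main instance being maximization of the area under the ROC curve (AUC). Pairing every arrival with the whole history is expensive. Online gradient descent (OGD) is therefore usually run against a buffer (Zhao et al. 2011; Kar et al. 2013) or against the preceding example (Yang et al. 2021).

The AOGD algorithm of AlQuabeh, de Vazelhes and Gu (2024) takes one step against a moving average of the other class and a second against a stored random example. Its analysis treats the averaged loss as an approximation to the pairwise loss, with a Jensen gap between them. This gap is governed by the variance of the data and does not shrink as more data arrive.

However, the pairwise loss is itself only a surrogate for the AUC. An averaged loss could be far from it and still rank equally well. We therefore study the averaged loss directly, and ask how its quality depends on the number of examples averaged.

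| Comparison | AUC regret at excess risk $\epsilon$ | OGD error on separable data |
|---|---|---|
| Single pair (previously known) | $\epsilon^{1/2}$ | $T^{-1}$ |
| Example against a mean of $k=2,3$ | $\epsilon^{1/2}$ | $T^{-2/(k+1)}$ |
| Example against a mean of $k\ge4$ | $\epsilon^{2/(k+1)}$ | $T^{-2/(k+1)}$ |
| Mean of $k\ge2$ against a mean of $k$ | $\epsilon^{1/k}$ | $T^{-1/k}$ |
| Example against the class mean | no decay | no decay |
| Class means, and a pair with weight $\pi$ | $(\epsilon/\pi)^{1/2}$ | $T^{-1}$ |

*Table 1: Tight worst-case orders for small $\epsilon$, and after $T$ rounds at a fixed small margin. Comparisons are made in both directions.*

Our contributions are as follows.

- We find the exact regret exponent of every finite mixture of averaged comparisons, with no logarithmic slack.
- We characterize the nonatomic distributions on which class means alone are consistent for the logistic loss. Two shifted Gaussians are not among them.
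- We prove matching rates for OGD. The lower bound holds for the Gaussian kernel, every nonincreasing loss and all step sizes.
- We show that replacing the random example by its conditional expectation can turn a $1/T$ rate into an arbitrarily small power of $1/T$.

Section 2 gives the setting, Section 3 the method and Section 4 the results. Section 5 discusses related work and Section 6 concludes. All proofs are in the appendix.

## 2 Problem Setting

Let $P$ and $Q$ be the laws of the positive and negative class, with densities $p,q$ with respect to $\nu=P+Q$. Let $X_i\sim P$ and $Y_i\sim Q$ be independent. A *score* is a bounded measurable function $f$. Write $U_i=f(X_i)$ and $V_i=f(Y_i)$, and omit the index when $i=1$. The AUC error and the AUC regret are

$$\mathrm{Err}(f)=\Pr(U<V)+\tfrac12\Pr(U=V),\qquad \mathrm{Reg}(f)=\mathrm{Err}(f)-\inf_g\mathrm{Err}(g).$$

For $j,k\in\{1,2,\dots,\infty\}$, define the *comparison*

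$$m_{jk}=m_{jk}(f)=\frac1j\sum_{i\le j}U_i-\frac1k\sum_{i\le k}V_i,$$

where an average of infinite length means the expectation. A *scheme* is a finite set $S$ of pairs $(j,k)$, with weights $\pi_{jk}>0$ summing to one. Its risk and excess risk are

$$R(f)=\sum_{(j,k)\in S}\pi_{jk}\,\mathbb E\,\phi(m_{jk}),\qquad \mathcal E(f)=R(f)-\inf_gR(g).$$

The best distribution-free regret bound for the scheme is

$$\omega(\epsilon)=\sup\{\mathrm{Reg}(f):\ P,Q,f\text{ such that }\mathcal E(f)\le\epsilon\}.$$

Let $S_0\subseteq S$ consist of the pairs with both entries finite. When $S_0\ne\emptyset$, put $\pi_0=\min_{S_0}\pi_{jk}$ and define the *Newton distance*

$$d=\min\{\max(s,t):(s,t)\in\operatorname{conv}S_0\}.$$

Equivalently, the diagonal enters the polygon $\operatorname{conv}S_0+\mathbb R_+^2$ at $(d,d)$.

### 2.1 Assumptions

**Assumption 1 (Convexity).** The loss $\phi$ is convex and $C^2$, with $\psi:=-\phi'>0$, $\phi''(0)>0$ and $\phi(t)\to0$ as $t\to\infty$.

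**Assumption 2 (Relative smoothness).** For some $\kappa>0$, $\phi''\le\kappa\psi$.

The logistic loss $\ln(1+e^{-t})$ and the exponential loss $e^{-t}$ satisfy both, with $\kappa=1$. The online results of Section 4.3 need neither assumption.

## 3 Methodology

Each scheme defines an online algorithm. Let $r$ map examples into the unit ball of a Hilbert space, for instance by a kernel feature map or random Fourier features. We identify $w$ with the score $\langle w,r(\cdot)\rangle$. For simplicity, each round delivers one example of each class. Let $K$ be the maximum of $2$ and all finite window lengths in $S$.

> **Algorithm 1: OGD with averaged comparisons**
>
> Start with $w=0$. In round $t=1,2,\dots$, receive $X_t$ and $Y_t$. If $t\ge K$, do the following for each $(j,k)\in S$ in turn.
>
> 1. Let $z$ be the mean of the last $j$ positive feature vectors minus the mean of the last $k$ negative ones. Length $\infty$ means all examples so far.
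> 2. Choose $\xi\ge0$ and set $w\leftarrow w+\xi z$.
>
> Let $w_t$ be the model at the end of round $t$.

A gradient step for any nonincreasing loss has this form. The *perceptron rule* $\xi=\mathbf 1\{\langle w,z\rangle<1\}$ is OGD on the hinge loss with unit step. To first order in its step sizes $\eta$ and $\gamma$, AOGD corresponds to the scheme $\{(1,\infty),(\infty,1),(1,1)\}$ with $\pi_{11}=\gamma/(\eta+\gamma)$.

The risk $R$ does not decompose over points or pairs, and it need not have a minimizer. We therefore work with its gradient at an arbitrary score $f$. Define

$$a(u)=\sum_S\pi_{jk}\,\mathbb E[\psi(m_{jk})\mid U_1=u],\qquad b(v)=\sum_S\pi_{jk}\,\mathbb E[\psi(m_{jk})\mid V_1=v],$$

where conditioning means substituting the given value. Both functions are positive, $a$ is nonincreasing and $b$ is nondecreasing. Put

$$A(x)=a(f(x))\,p(x),\qquad B(x)=b(f(x))\,q(x),\qquad \delta=1-\frac{\min(A,B)}{\max(A,B)}.$$

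The loss pushes $f(x)$ up with force $A(x)$ and down with force $B(x)$. Their relative imbalance $\delta(x)\in[0,1]$ links the excess risk to the AUC regret.

## 4 Regret Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $S_0=\emptyset$, then $\omega(\epsilon)=1$ for every $\epsilon>0$. Otherwise, for $0<\epsilon\le1$,*

$$\omega(\epsilon)=\Theta\big(\epsilon^{1/\max(2,d)}\big),$$

*with constants depending on $\phi$ and the scheme. Explicitly, with $C_S$ from Lemma 2,*

$$\mathrm{Reg}(f)\le2C_S\left(\frac{8\kappa\,\mathcal E(f)}{\pi_0\,\psi(0)}\right)^{1/\max(2,d)}.\tag{1}$$

*If $P$ and $Q$ are restricted to be mutually singular, the tight order is $\epsilon^{1/d}$.*

**Corollary 1.** *Under the same assumptions:*

*(a) If $S=\{(1,k),(l,1)\}$ with $2\le k,l\le\infty$, not both infinite, then $C_S\le2$ and*

$$\frac1{d-1}=\frac1{k-1}+\frac1{l-1}.$$

*A square-root bound holds if and only if $\min(k,l)=2$ or $k=l=3$.*

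*(b) If $S_0=\{(1,1)\}$, then $\omega(\epsilon)=\Theta(\min\{1,\sqrt{\epsilon/\pi_{11}}\})$, with constants depending only on $\phi$.*

**Remark 1.** For the logistic loss with $k=l$ and equal weights, (1) reads $\mathrm{Reg}\le4(32\mathcal E)^{\min\{1/2,\,2/(k+1)\}}$. By part (a), one class may be replaced by its full mean at no cost in the exponent, provided the other is averaged at most in twos. Part (b) quantifies what the random example contributes to AOGD's objective.

**Remark 2.** The square loss is not monotone and behaves differently. It satisfies
$$\mathbb E(1-m_{jk})^2=(1-\mathbb EU+\mathbb EV)^2+\operatorname{Var}U/j+\operatorname{Var}V/k,$$
so averaging merely reweights two variances. The experiments reported for AOGD use this loss.

### 4.1 From Excess Risk to AUC Regret

The upper bound rests on two lemmas. The first relates both quantities to the imbalance, with constants independent of the scheme.

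**Lemma 1.** *For every score $f$,*

$$\int\delta^2\max(A,B)\,d\nu\le8\kappa\,\mathcal E(f),\qquad \mathrm{Reg}(f)\le\mathbb E\big[\mathbf 1_{U\le V}\,(\delta(X)+\delta(Y))\big].$$

The second limits how often averaging can hide a misordered pair. For $u\le v$, let

$$W(u,v)=\max_{(j,k)\in S_0}\Pr(m_{jk}\le0\mid U_1=u,\ V_1=v).$$

**Lemma 2.** *If $S_0\ne\emptyset$, there is a constant $C_S\ge1$, depending only on $S_0$, such that every nonnegative function $Z$ of $(X,Y)$ satisfies*

$$\mathbb E[\mathbf 1_{U\le V}Z]\le C_S\Big(\mathbb E\big[\mathbf 1_{U\le V}\,Z^d\,W(U,V)\big]\Big)^{1/d}.$$

*In particular,*

$$\mathrm{Err}(f)\le C_S\Big(\sum_{S_0}\Pr(m_{jk}\le0)\Big)^{1/d}.\tag{2}$$

### 4.2 Class Means Alone

The failure for $S_0=\emptyset$ occurs on ordinary distributions.

**Theorem 2.** *Let $\phi$ be the logistic loss and $S=\{(1,\infty),(\infty,1)\}$, with equal weights. Let $P$ and $Q$ be nonatomic.*

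*(a) If $Q\le LP$ or $P\le LQ$ for some finite $L$, then $\mathrm{Reg}(f)\le CL^2\sqrt{\mathcal E(f)}$, where $C$ is an absolute constant.*

*(b) Otherwise, for every score $g$ there are scores $f_n$ with $R(f_n)\to0$ and $\mathrm{Err}(f_n)\to\mathrm{Err}(g)$.*

Two Gaussians with equal covariance and different means fall under (b). Their averaged risk can tend to zero while the AUC tends to its worst possible value.

### 4.3 Online Error Rates

The exponent also governs the models that OGD actually produces. Say that $(P,Q)$ has *margin* $\mu$ if some unit vector $w^\circ$ satisfies $\langle w^\circ,r(X)-r(Y)\rangle\ge\mu$ almost surely. Write $\overline{\mathrm{Err}}_T=\frac1T\sum_{t\le T}\mathbb E\,\mathrm{Err}(w_t)$. The lower bounds below use the Gaussian kernel $e^{-(x-x')^2}$ on $\mathbb R$.

**Theorem 3.** *(a) If $S_0\neq\emptyset$ and the margin is $\mu$, the perceptron rule achieves*

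$$\overline{\mathrm{Err}}_T\le C_S\left(\frac{6K|S|}{\mu^2T}\right)^{1/d}.$$

*(b) Let $S_0\ne\emptyset$ and $0<\mu\le1/(8K)$. For each $T$ there is a four-point problem with margin $\mu$ on which, with probability at least $1/3$, every choice of the coefficients $\xi$ gives*

$$\mathrm{Err}(w_t)\ge\tfrac1{128}(|S|T)^{-1/d}\quad\text{for all }t\le T.$$

*If $S_0=\emptyset$, one such problem gives $\mathrm{Err}(w_t)\ge1/128$ for all $t$, with the same probability.*

AOGD refreshes its stored example by a coin flip, and it is tempting to remove this noise by taking expectations. Fix $\beta\in(0,1)$. In every round $t\ge1$, update along $r(X_t)-\bar y_t$ and $\bar x_t-r(Y_t)$. The representative $\bar x_t$ starts at $r(X_1)$ and follows one of two rules, as does $\bar y_t$.

- *Random example:* $\bar x_t=r(X_t)$ with probability $\beta$, and $\bar x_t=\bar x_{t-1}$ otherwise.
- *Exponential average:* $\bar x_t=\beta\,r(X_t)+(1-\beta)\bar x_{t-1}$.

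The second is the conditional expectation of the first given the data.

**Theorem 4.** *Let $0<\mu\le\beta/9$. Let $k_+$ be the least integer with $(1-\beta)^{k_+}<\mu/12$, and $k_-$ the largest with $\beta(1-\beta)^{k_--1}\ge8\mu$. Consider problems with margin $\mu$.*

*(a) With the random example, the perceptron rule achieves $\overline{\mathrm{Err}}_T\le6/(\beta\mu^2T)$.*

*(b) With the exponential average, it achieves $\overline{\mathrm{Err}}_T\le2\big(12k_+/(\mu^2T)\big)^{2/(k_++1)}$. For each $T$, some four-point problem forces $\overline{\mathrm{Err}}_T\ge\frac1{256}(2T)^{-2/(k_-+1)}$ for every choice of the coefficients $\xi$.*

As $\mu\to0$, both exponents in (b) equal $(2+o(1))\ln\frac1{1-\beta}\big/\ln\frac1\mu$. Thus exponential averaging moves the margin from the constant into the exponent.

## 5 Related Work

The closest results concern the single pair $S=\{(1,1)\}$. Gao and Zhou (2015) proved consistency for differentiable, convex, nonincreasing losses with $\phi'(0)<0$. They obtained square-root regret bounds for the logistic and exponential losses, and linear bounds in the realizable case. Their square-root bounds rely on minimizing the risk separately on each pair, which averaging prevents. Uematsu and Lee (2017) showed that pairwise risk minimizers follow the likelihood ratio, and Lemma 1 is a quantitative statement in that spirit. Agarwal (2014) gave square-root bounds for strongly proper pointwise losses. For the square loss, Gao et al. (2013) showed that means and covariances suffice. We know of no earlier AUC regret bound for a monotone loss that compares examples with averages.

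The scheme in Theorem 2 is also the discriminator loss of relativistic average GANs (Jolicoeur-Martineau 2019). Jolicoeur-Martineau (2020) proved that it defines a divergence and studied its mini-batch bias. Duchi, Mackey and Jordan (2013) aggregate preference labels rather than scores, and in their setting aggregation restores consistency.

For smooth pointwise losses with positive curvature, the square root is the standard regret exponent (Frongillo and Waggoner 2021; Mao, Mohri and Zhong 2024). Theorem 1 shows that the logistic loss yields arbitrarily small exponents once scores are averaged.

Several tools are borrowed. The Newton distance comes from the theory of oscillatory integrals (Varchenko 1976). The exponential majorization in Lemma 1 follows the parallel-update analysis of Collins, Schapire and Singer (2002). The update count in Theorem 3 is Novikoff's (1962), and decoupling by an earlier iterate appears in Yang et al. (2021).

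## 6 Conclusion

The cost of averaging in pairwise learning is determined by the Newton distance of the window lengths. Windows of three preserve the square-root regret bound, longer windows degrade it polynomially, and class means alone lose consistency. A single stored example repairs this, while its expectation does not. The exact exponent for losses that vanish at a finite margin, such as the squared hinge, remains open. So do tight online rates for noisy data.

## References

- Agarwal, S. 2014. Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR*.
- AlQuabeh, H.; de Vazelhes, W.; Gu, B. 2024. Limited memory online gradient descent for kernelized pairwise learning with dynamic averaging. arXiv:2402.01146.
- Collins, M.; Schapire, R.; Singer, Y. 2002. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*.
- Duchi, J.; Mackey, L.; Jordan, M. 2013. The asymptotics of ranking algorithms. *Annals of Statistics*.
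- Frongillo, R.; Waggoner, B. 2021. Surrogate regret bounds for polyhedral losses. *NeurIPS*.
- Gao, W.; Jin, R.; Zhu, S.; Zhou, Z.-H. 2013. One-pass AUC optimization. *ICML*.
- Gao, W.; Zhou, Z.-H. 2015. On the consistency of AUC pairwise optimization. *IJCAI*.
- Jolicoeur-Martineau, A. 2019. The relativistic discriminator: a key element missing from standard GAN. *ICLR*.
- Jolicoeur-Martineau, A. 2020. On relativistic $f$-divergences. *ICML*.
- Kar, P.; Sriperumbudur, B.; Jain, P.; Karnick, H. 2013. On the generalization ability of online learning algorithms for pairwise loss functions. *ICML*.
- Mao, A.; Mohri, M.; Zhong, Y. 2024. A universal growth rate for learning with smooth surrogate losses. *NeurIPS*.
- Novikoff, A. 1962. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- Uematsu, K.; Lee, Y. 2017. On theoretically optimal ranking functions in bipartite ranking. *JASA*.
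- Varchenko, A. 1976. Newton polyhedra and estimation of oscillating integrals. *Functional Analysis and Its Applications*.
- Yang, Z.; Lei, Y.; Wang, P.; Yang, T.; Ying, Y. 2021. Simple stochastic and online gradient descent algorithms for pairwise learning. *NeurIPS*.
- Zhao, P.; Hoi, S.; Jin, R.; Yang, T. 2011. Online AUC maximization. *ICML*.

# Appendix

## A Proof of Theorem 1

We prove the two lemmas first.

**Proof of Lemma 1.** Assumption 2 gives $(\ln\psi)'\ge-\kappa$. Hence $\psi(m+t)\ge\psi(m)e^{-\kappa t}$ for $t\ge0$, and the reverse inequality holds for $t\le0$. Integrating, for all real $m$ and $s$,

$$\phi(m+s/\kappa)\le\phi(m)+\psi(m)(e^{-s}-1)/\kappa.$$

Let $h$ be bounded and take $m=m_{jk}(f)$, $s=m_{jk}(h)/2$. By Jensen's inequality,

$$e^{-s}\le\frac1{2j}\sum_{i\le j}e^{-h(X_i)}+\frac1{2k}\sum_{i\le k}e^{h(Y_i)},$$

where infinite averages are again expectations. Multiply by $\psi(m_{jk}(f))$ and take expectations. Each average may then be replaced by its first term, by exchangeability for a finite window and by independence for an infinite one. Summing over $S$ gives

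$$R\Big(f+\frac h{2\kappa}\Big)-R(f)\le\frac1{2\kappa}\int\big[A(e^{-h}-1)+B(e^h-1)\big]\,d\nu.$$

Where $A\ge B$, choose $e^h=1+\delta/2$. There $B=(1-\delta)A$ and $e^{-h}-1\le-\delta/2+\delta^2/4$, so the integrand is at most $-A\delta^2/4$. Where $B>A$, the choice $e^{-h}=1+\delta/2$ gives at most $-B\delta^2/4$. The left side is at least $-\mathcal E(f)$, which proves the first inequality.

For the second, write

$$p(x)q(y)=\min\{p(x)q(y),\,p(y)q(x)\}+\big(p(x)q(y)-p(y)q(x)\big)_+ .$$

The first term is symmetric, so it contributes the same amount to the error of every score. Therefore

$$\mathrm{Reg}(f)\le\iint_{f(x)\le f(y)}\big(p(x)q(y)-p(y)q(x)\big)_+\,d\nu(x)\,d\nu(y).\tag{3}$$

It suffices to bound the integrand by $p(x)q(y)(\delta(x)+\delta(y))$. This is trivial if $\delta(x)=1$ or $\delta(y)=1$. Otherwise $A$ and $B$ are positive at both points. Since $f(x)\le f(y)$, the monotonicity of $a$ and $b$ gives

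$$\frac{p(y)q(x)}{p(x)q(y)}\ge\frac{B(x)}{A(x)}\cdot\frac{A(y)}{B(y)}\ge(1-\delta(x))(1-\delta(y))\ge1-\delta(x)-\delta(y).\qquad\square$$

**Proof of Lemma 2.** If $d=1$, then $(1,1)\in S_0$ and $W=1$, so $C_S=1$ works. If $d>1$, Hölder's inequality reduces the claim to

$$J:=\mathbb E\big[\mathbf 1_{U\le V}\,W(U,V)^{-1/(d-1)}\big]\le C_S.$$

Let $F(s)=\Pr(U\le s)$ and $G(s)=\Pr(V\ge s)$. A comparison is nonpositive if all its positives score at most $s$ and all its negatives score at least $s$. Thus, for $(j,k)\in S_0$ and $u\le s\le v$,

$$W(u,v)\ge F(s)^{j-1}G(s)^{k-1}.\tag{4}$$

If $\Lambda\subseteq\mathbb R$ is closed downwards and $0<\alpha\le1$, then

$$\mathbb E\big[\mathbf 1_{U\in\Lambda}F(U)^{\alpha-1}\big]\le\frac{\Pr(U\in\Lambda)^\alpha}{\alpha},\qquad \mathbb E\big[\mathbf 1_{V\notin\Lambda}G(V)^{\alpha-1}\big]\le\frac{\Pr(V\notin\Lambda)^\alpha}{\alpha}.\tag{5}$$

Indeed, write $U=F^{-1}(\zeta)$ with $\zeta$ uniform on $(0,1)$. Then $F(U)\ge\zeta$, and $\{U\in\Lambda\}=\{\zeta\le\Pr(U\in\Lambda)\}$ almost surely. Integrating $\zeta^{\alpha-1}$ gives the first bound, and the second is symmetric. We now distinguish three cases.

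*Case 1: $(d,d)\in S_0$.* Requiring $U_i\le V_i$ for $i=2,\dots,d$ shows that $W\ge\Pr(U\le V)^{d-1}$. Hence $J\le1$.

*Case 2: $(j,d)\in S_0$ for some $j<d$.* Put $\alpha=(d-j)/(d-1)$. Taking $s=U$ in (4) gives $W^{-1/(d-1)}\le F(U)^{\alpha-1}/G(U)$. Integrating out $V$ cancels $G(U)$, so $J\le1/\alpha$ by (5). The case $(d,k)\in S_0$ with $k<d$ is symmetric.

*Case 3: every point of $S_0$ has a coordinate larger than $d$.* The function $\max(s,t)$ is linear on each side of the diagonal, and its minimum over $\operatorname{conv}S_0$ is not attained at a vertex. So $(d,d)$ lies strictly inside an edge. Both endpoints have a coordinate larger than $d$, so they can be labelled $(j,k)$ and $(j',k')$ with $j<d<j'$ and $k'<d<k$. Put

$$\alpha=\frac{d-j}{d-1},\qquad\alpha'=\frac{d-k'}{d-1},\qquad\sigma=\frac{k-d}{d-j}=\frac{d-k'}{j'-d}.$$

The set $\Lambda=\{s:F(s)\le G(s)^\sigma\}$ is closed downwards. For $u\le s$ in $\Lambda$ we have $G(u)^\sigma\ge G(s)^\sigma\ge F(s)$. Taking the supremum over $s$, and arguing symmetrically outside $\Lambda$, gives

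$$G(u)^\sigma\ge\Pr(U\in\Lambda)\ \text{ for }u\in\Lambda,\qquad F(v)^{1/\sigma}\ge\Pr(V\notin\Lambda)\ \text{ for }v\notin\Lambda.\tag{6}$$

If $U\le V$, then $U\in\Lambda$ or $V\notin\Lambda$. On the first event, use (4) with $(j,k)$ and $s=U$, and integrate out $V$. On the second, use $(j',k')$ and $s=V$, and integrate out $U$. By (5) and (6),

$$J\le\mathbb E\big[\mathbf 1_{U\in\Lambda}F(U)^{\alpha-1}G(U)^{-\sigma\alpha}\big]+\mathbb E\big[\mathbf 1_{V\notin\Lambda}G(V)^{\alpha'-1}F(V)^{-\alpha'/\sigma}\big]\le\frac1\alpha+\frac1{\alpha'}.$$

Finally, (2) follows by taking $Z=1$ and bounding the maximum in $W$ by a sum. $\square$

For $S=\{(1,k),(k,1)\}$ with $k\ge2$, Case 3 applies with $\alpha=\alpha'=1$. The argument uses only $W(u,v)\ge\max\{G(u)^{k-1},F(v)^{k-1}\}$. Running it with this maximum in place of $W$ and $Z=1$ gives

$$\Pr(U\le V)\le2\big(\mathbb E\,G(U)^k+\mathbb E\,F(V)^k\big)^{2/(k+1)},\tag{7}$$

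which is also trivially true for $k=1$. We use this in Appendix D.

**Upper bound.** Since $\mathbf 1_{m\le0}\le\psi(m)/\psi(0)$, Lemma 1 gives

$$\mathbb E\big[\mathbf 1_{U\le V}\,\delta(X)^2W\big]\le\sum_{S_0}\mathbb E\big[\delta(X)^2\mathbf 1_{m_{jk}\le0}\big]\le\frac{\int\delta^2A\,d\nu}{\pi_0\psi(0)}\le\frac{8\kappa\,\mathcal E(f)}{\pi_0\psi(0)}=:\epsilon'.$$

Apply Lemma 2 with $Z=\delta(X)$. If $d\ge2$, use $\delta^d\le\delta^2$. If $d<2$, the measure with density $\mathbf 1_{U\le V}W$ has mass at most one, so its $L^d$ norm is at most its $L^2$ norm. In both cases

$$\mathbb E[\mathbf 1_{U\le V}\delta(X)]\le C_S(\epsilon')^{1/\max(2,d)}.$$

The same holds for $\delta(Y)$, and Lemma 1 yields (1).

For mutually singular classes, $\inf R=0$. Then (2) and $\mathbf 1_{m\le0}\le\phi(m)/\phi(0)$ give $\mathrm{Reg}(f)\le C_S\big(\mathcal E(f)/(\pi_0\phi(0))\big)^{1/d}$.

**Lower bound.** Take a problem $(P',Q')$ on a finite set, a score $f'$, and $\tau_+,\tau_-\in(0,1)$. Let $P$ be $\tau_+P'$ plus mass $1-\tau_+$ at a new point. Let $Q$ be $\tau_-Q'$ plus mass $1-\tau_-$ at another new point. Extend $f'$ to $f_M$ by giving these points the scores $M$ and $-M$. For large $M$,

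$$\mathrm{Reg}(f_M)=\tau_+\tau_-\,\mathrm{Reg}'(f'),$$

where primes refer to $(P',Q')$.

As $M\to\infty$, the loss of every comparison involving a new point or a class mean tends to zero. For any competing score, those losses are nonnegative. Hence

$$\limsup_{M\to\infty}\mathcal E(f_M)\le\sum_{S_0}\pi_{jk}\,\tau_+^j\tau_-^k\,\mathcal E'_{jk}(f'),\tag{8}$$

where $\mathcal E'_{jk}$ is the excess risk of the scheme $\{(j,k)\}$ on $(P',Q')$. We apply this to two problems.

*A misordered pair.* Let $P',Q'$ be distinct point masses with scores $0$ and $1$ respectively. Then $\mathrm{Reg}'=1$ and $\mathcal E'_{jk}=\phi(-1)$. If $S_0=\emptyset$, the right side of (8) is zero, and letting $\tau_\pm\to1$ proves $\omega\equiv1$. Otherwise, the minimax theorem provides $\theta\in[0,1]$ with

$$\theta j+(1-\theta)k\ge d\quad\text{for all }(j,k)\in S_0.\tag{9}$$

For $\rho\in(0,1]$, take $\tau_+=\rho^\theta/2$ and $\tau_-=\rho^{1-\theta}/2$. For large $M$, the regret is $\rho/4$ and the excess risk is at most $\phi(-1)\rho^d$. Thus $\omega(\epsilon)\ge c\,\epsilon^{1/d}$, already for mutually singular classes.

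*A noisy tie.* On two points, let $P'=(\frac{1+\lambda}2,\frac{1-\lambda}2)$, $Q'=(\frac{1-\lambda}2,\frac{1+\lambda}2)$ and $f'=0$. Then $\mathrm{Reg}'=\lambda/2$. If a score at the first point exceeds that at the second by $s\in\mathbb R$, then $\mathbb E\,m_{jk}=\lambda s$ and $\Pr(m_{jk}=s)\ge2^{-j-k}$. Convexity and $\phi''(0)>0$ give $\phi(t)\ge\phi(0)-\psi(0)t+c_0\min(t^2,|t|)$ for some $c_0>0$. Therefore

$$\mathbb E\,\phi(m_{jk})\ge\phi(0)-\psi(0)\lambda|s|+2^{-j-k}c_0\min(s^2,|s|)\ge\phi(0)-C\lambda^2$$

for $\lambda\le\lambda_0$, where $C$ and $\lambda_0>0$ depend only on $\phi$ and $S_0$. Taking $\tau_\pm=1/2$ in (8) yields

$$\omega\Big(C\lambda^2\sum_{S_0}\pi_{jk}\Big)\ge\lambda/8\qquad(0<\lambda\le\lambda_0).\tag{10}$$

Since $\omega$ is nondecreasing, $\omega(\epsilon)\ge c\sqrt\epsilon$ for $\epsilon\le1$. This completes the proof. $\square$

**Proof of Corollary 1.** For finite $k,l$, intersect the diagonal with the segment from $(1,k)$ to $(l,1)$. This gives the formula for $d$, and Case 3 applies with $\alpha=\alpha'=1$. If one length is infinite, $d$ equals the other and Case 2 applies with $\alpha=1$. The condition $d\le2$ reads $\frac1{k-1}+\frac1{l-1}\ge1$, which proves (a). Part (b) follows from (1) and (10). $\square$

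## B Proof of Theorem 2

**(a)** Suppose $Q\le LP$, the other case being symmetric. By Jensen's inequality, every score $g$ satisfies

$$R(g)\ge\frac1{2L}\,\mathbb E_Q\,\phi(g-\mathbb E_Qg)\ge\frac{\ln2}{2L}=:R_0.$$

Since $\mathrm{Reg}\le1$ and $L\ge1$, we may assume $\mathcal E(f)\le R_0/2$. For the logistic loss,

$$\phi(t/2)-\tfrac12\phi(t)=\tfrac12\ln\Big(1+\frac{2e^{-t/2}}{1+e^{-t}}\Big)\le\sqrt{\psi(t)}.$$

Put $\Psi=\frac12\mathbb E\psi(m_{1\infty})+\frac12\mathbb E\psi(m_{\infty1})$. Then $\inf R\le R(f/2)\le R(f)/2+\sqrt\Psi$, which gives $\sqrt\Psi\ge R_0/4$. The first summand of $\Psi$ is a lower bound for $b$, and the second is a lower bound for $a$. So one of $a,b$ is everywhere at least $c_1=R_0^2/32$. The rest of the argument is symmetric in the two, so suppose it is $b$.

Let $\tilde q=A/b(f)$. By Cauchy–Schwarz, Lemma 1 and $a,b\le1$,

$$\int|q-\tilde q|\,d\nu\le\frac1{c_1}\int\delta\max(A,B)\,d\nu\le\frac{4\sqrt{\mathcal E(f)}}{c_1}.$$

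As $a/b$ is nonincreasing, $p(x)\tilde q(y)\le p(y)\tilde q(x)$ whenever $f(x)\le f(y)$. Hence (3) gives $\mathrm{Reg}(f)\le2\int|q-\tilde q|\,d\nu$, which proves (a).

**(b)** By hypothesis and nonatomicity, there are sets $\Gamma_n^+\subseteq\{p>n^2q\}$ and $\Gamma_n^-\subseteq\{q>n^2p\}$ with $P(\Gamma_n^+),Q(\Gamma_n^-)\in(0,1/n]$. Put

$$f_n=g+\frac{n\,\mathbf 1_{\Gamma_n^+}}{P(\Gamma_n^+)}-\frac{n\,\mathbf 1_{\Gamma_n^-}}{Q(\Gamma_n^-)}.$$

The scores $f_n$ and $g$ differ on a set of $\nu$-measure at most $4/n$, so $\mathrm{Err}(f_n)\to\mathrm{Err}(g)$. Moreover $\mathbb E_Qf_n\le\|g\|_\infty+1-n$, and the subtracted term has $P$-mean at most $1/n$. Since $\phi$ is decreasing and $1$-Lipschitz,

$$\mathbb E_P\,\phi(f_n-\mathbb E_Qf_n)\le\phi(n-1-2\|g\|_\infty)+1/n\to0.$$

The other half of $R(f_n)$ is symmetric. $\square$

## C Proof of Theorem 3

**(a)** Each comparison vector $z$ is a convex combination of differences $r(X_s)-r(Y_{s'})$. So $\|z\|\le2$ and $\langle w^\circ,z\rangle\ge\mu$. An update raises $\langle w^\circ,w\rangle$ by at least $\mu$ and $\|w\|^2$ by at most $6$. After $N$ updates, $N\mu\le\|w\|\le\sqrt{6N}$. Over the whole stream, therefore,

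$$N\le6/\mu^2,\qquad\|w\|\le6/\mu.\tag{11}$$

For $(j,k)\in S_0$, the vector $z$ formed in round $t+K$ is independent of $w_t$. If $\langle w_t,z\rangle\le0$, an update occurs in rounds $t+1,\dots,t+K$: either the model changes before $z$ is processed, or $z$ triggers an update. Each update is counted for at most $K$ values of $t$. Hence

$$\sum_{t\le T}\sum_{S_0}\Pr\big(m_{jk}(w_t)\le0\big)\le6K|S|/\mu^2,$$

where $m_{jk}(w_t)$ is evaluated on fresh examples. Apply (2) to each $w_t$, and then Jensen's inequality.

**(b)** For $\mu\le1/9$, place a *hard* positive at $\mu$ with mass $\tau_+$ and a *hard* negative at $-\mu$ with mass $\tau_-$. Put the remaining masses on an *easy* positive at $-1$ and an *easy* negative at $1$.

The Gaussian kernel has the feature map $r(x)=(\sqrt{2^n/n!}\,x^ne^{-x^2})_{n\ge0}$, in which the odd function $(x-2x^3)e^{-x^2}$ has norm $\sqrt{7/2}$. This function is at least $0.96\mu$ at both positives. Since $1.92>\sqrt{7/2}$, the problem has margin $\mu$.

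Let $g=r(\mu)-r(-\mu)$. As a function, $g(x)=2e^{-x^2-\mu^2}\sinh(2\mu x)$ is odd, with $0\le g(\mu)\le4\mu^2$ and $g(1)\ge\mu$. The weights in a comparison vector $z$ total two. If the easy points carry weight at least $8\mu$, then

$$\langle g,z\rangle\le2\cdot4\mu^2-8\mu\cdot\mu=0.$$

As long as all comparison vectors have this property, $\langle g,w_t\rangle\le0$, because every $\xi$ is nonnegative. The hard positive then scores no higher than the hard negative, so

$$\mathrm{Err}(w_t)\ge\tau_+\tau_-/2.\tag{12}$$

Take $\theta$ from (9), $\rho=(|S|T)^{-1/d}$, $\tau_+=\rho^\theta/8$ and $\tau_-=\rho^{1-\theta}/8$. A comparison from $S_0$ contains only hard points with probability at most $\rho^d/64$. So the probability that this ever happens by round $T$ is at most $1/64$.

In each class, the running fraction of hard points is a reverse martingale with mean at most $1/8$. By Doob's maximal inequality, it ever reaches $1/2$ with probability at most $1/4$.

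With probability at least $1-\frac1{64}-\frac12>\frac13$, every comparison up to round $T$ therefore gives the easy points weight at least $1/K\ge8\mu$. Then (12) gives $\mathrm{Err}(w_t)\ge\rho/128$. If $S_0=\emptyset$, take $\tau_\pm=1/8$. Only the running fractions matter, and the conclusion holds for all $t$. $\square$

## D Proof of Theorem 4

In both variants the comparison vectors are convex combinations of pair differences, so (11) still holds for the perceptron rule.

**(a)** With probability $\beta$, independently of $w_t$, the first comparison of round $t+1$ is the fresh pair $(X_{t+1},Y_{t+1})$. That round therefore contains an update with probability at least $\beta\,\mathbb E\,\mathrm{Err}(w_t)$. Sum over $t$ and use (11).

**(b)** For the upper bound, let $k=k_+$. Suppose that $w_t$ scores $X_{t+k}$ no higher than each of $Y_{t+1},\dots,Y_{t+k}$. The older negatives have total weight $(1-\beta)^k$ in $\bar y_{t+k}$, so (11) gives

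$$\langle w_t,\,r(X_{t+k})-\bar y_{t+k}\rangle\le(1-\beta)^k\cdot12/\mu<1.$$

Hence an update occurs in rounds $t+1,\dots,t+k$. Given $w_t$, the supposed event has probability $\mathbb E\,G(U)^k$, and its mirror image has probability $\mathbb E\,F(V)^k$. By (11), the sum of both probabilities over $t\le T$ has expectation at most $12k/\mu^2$. Now apply (7) and Jensen's inequality.

For the lower bound, let $k=k_-$ and $\rho=(2T)^{-2/(k+1)}$. Use the four points of Appendix C with $\tau_+=\tau_-=\tau=\sqrt\rho/8$. In round $t$, each of the last $\min(t,k)$ examples has weight at least $8\mu$ in its class average. A comparison can thus give the easy points less than this weight only if $\min(t,k)+1$ specified examples are all hard. The probability that this happens by round $T$ is at most

$$2\sum_{t\ge1}\tau^{t+1}+2T\tau^{k+1}\le\frac1{28}+\frac1{64}<\frac12.$$

Otherwise (12) gives $\mathrm{Err}(w_t)\ge\rho/128$ for all $t\le T$. Hence $\overline{\mathrm{Err}}_T\ge\rho/256$. $\square$
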